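\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\Next}{\mathrm{next}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\Sat}{\mathrm{Sat}}

\begin{document}
\title{The One-Variable Universal Fragment of Presburger Arithmetic with a Unary Uninterpreted Predicate is Undecidable for Any Two Distinct Positive Slopes}
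\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horbach, Voigt, and Weidenbach proved that the universal fragment of Presburger arithmetic with one uninterpreted unary predicate $P$ is undecidable with two variables per clause, and they left the case of one variable open.
We locate the boundary of decidability inside the one-variable fragment.
Call a sentence \emph{local} if it is a conjunction of ground literals and of universally quantified clauses over atoms $P(x+c)$.
Fix any non-tautological clause $C$ over atoms $P(ax+c)$ with integers $a\geq 1$, $c \geq 0$.
We show that satisfiability of local sentences in conjunction with $\forall x.\,C$ is decidable if at most one slope $a$ occurs in $C$, and is $\Pi^0_1$-complete otherwise.
This holds over the natural numbers, the integers, the rationals, and the reals.
For any integers $0<a<b$ we obtain undecidability for one-variable Horn sentences without equality or order, with at most three literals per clause, in which one atom has slope $b$ and all other non-ground atoms have slope $a$.

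With the prefix $\forall x\exists y$, satisfiability over the natural numbers becomes $\Sigma^1_1$-complete.
Over the ordered reals, we prove $\Sigma^2_1$-completeness for conjunctions of a $\forall\forall$-sentence and a $\forall\exists$-sentence.
We close with consequences for verification.
\end{abstract}

\section{Introduction}

The first-order theory of the natural numbers with addition has been known to be decidable since the work of Presburger \cite{Presburger}.
Putnam \cite{Putnam} observed that an uninterpreted unary predicate symbol $P$ destroys this property.
Downey \cite{Downey} gave a proof based on two-counter machines, and Halpern \cite{Halpern} showed that satisfiability in the extended language is $\Sigma^1_1$-complete.
In 2017 Horbach, Voigt, and Weidenbach \cite{HVW} (see also \cite{Voigt}) proved that universal quantifiers suffice for undecidability, over the natural numbers and over the reals.
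With $\leq$ in the signature their encoding needs only two variables per clause, and they recorded the case of one variable as open.
More recently, Boigelot, Fontaine, and Vergain \cite{BFV} proved undecidability for difference logic over the reals with one unary predicate, using several variables and alternating quantifiers.

With one variable, every argument of $P$ has the form $ax+c$. We call $a$ its \emph{slope}.
If all non-ground arguments have the same slope, satisfiability is decidable by B\"uchi's theorem on the monadic second-order theory of successor \cite{Buechi}.
At the other extreme, if the slopes may be chosen freely, undecidability can be read off from Conway's generalized Collatz functions \cite{Conway}, whose steps are described by clauses $P(mx+r)\rightarrow P(a_rx+b_r)$.
Likewise, substitutions $x\mapsto mx+r$ remove the modulo operators from the one-variable form of Downey's encoding mentioned in \cite{HVW}.
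We claim no novelty for this observation.
Such encodings store counters as exponents of different primes and use many clauses that relate different slopes.
They leave open what happens if the slopes are prescribed, say $1$ and $2$, or if there is only one such clause.

A second line of research starts from B\"uchi's theory.
Robinson \cite{Robinson} showed that adding the doubling function makes it undecidable, and Elgot and Rabin \cite{ElgotRabin} and Thomas \cite{Thomas} treated large classes of other functions.
Boja\'nczyk, Kelmendi, Stefa\'nski, and Zetzsche \cite{BKSZ} proved undecidability for the extension by any language of infinite words that is not $\omega$-regular and has a neutral letter.
In these logics the new symbol may be used any number of times, together with any number of quantified sets.

The main result of the present paper (Theorem~\ref{thm:main}) says that one predicate, one variable, and one clause relating different slopes already cause undecidability, and that it does not matter which clause is taken.
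More precisely, fix a non-tautological clause $C$ over atoms $P(ax+c)$ with $a\geq1$, in which at least two slopes occur.
Then it is undecidable whether $\forall x.\,C$ is consistent with a given finite set of ground literals and universally quantified clauses over atoms $P(x+c)$.
Examples of such clauses $C$ are
\[ P(x)\rightarrow P(2x),\qquad \neg P(2x)\vee\neg P(3x+1),\qquad P(x)\vee P(2x)\vee P(3x). \]
The result holds over $\Nat$, $\Int$, $\Rat$, and $\Real$. It needs neither equality nor order, and the entire sentence can be fixed except for one numeral.
If some positive literal of $C$ has a larger slope than some negative literal, then the remaining clauses can be taken to be Horn clauses with at most three literals.
It follows that the one-variable universal fragment with a prescribed set of positive slopes is decidable exactly if that set has at most one element (Theorem~\ref{thm:slopes}).

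The proof occupies Section~\ref{sec:encoding} and has two parts.
First, an implication from position $\alpha k$ to position $\beta k$, where $\alpha<\beta$, behaves like a queue of growing capacity, and this suffices to simulate a two-counter machine.
Copying a configuration into a stretch with room for insertions is an idea familiar from undecidability proofs for dense time \cite{AlurDill, AlurHenzinger}, and a similar geometry underlies tilings of Baumslag--Solitar groups \cite{AubrunKari}.
Second, the many predicates of this simulation have to be stored in one.
Interleaving sets in different residue classes is a standard device, see e.g.\ \cite{JezOkhotin}.
The difficulty here is that $C$ cannot be guarded, so that it also acts on all the data it was not meant for.
We overcome this by choosing residues that are generic in a $p$-adic sense.

In Section~\ref{sec:alternation} we add one existential quantifier.
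Over $\Nat$ we obtain $\Sigma^1_1$-completeness for the prefix $\forall x\exists y$, where \cite{HVW} uses the prefix $\forall^*\exists^2$.
Over the ordered reals, \cite{HVW} proves $\Sigma^1_1$-hardness and gives no upper bound.
We show that this problem is $\Sigma^2_1$-complete, and hence lies outside the analytical hierarchy.
Section~\ref{sec:verification} discusses consequences for verification.

\section{Preliminaries}

\subsection{The one-variable universal fragment}

Throughout, $D$ is one of the domains $\Nat,\Int,\Rat,\Real$, with the usual meaning of $0,1,+,\leq$.
A sentence over $\langle 0,1,+,\leq,P\rangle$ is \emph{satisfiable over $D$} if it is true for some set $P\subseteq D$.
We use the same letter for a predicate symbol and its interpretation.
The \emph{one-variable universal fragment} consists of the sentences $\forall x.\,\varphi$ with quantifier-free $\varphi$.
Up to moving the quantifier to the front, it is closed under conjunction.
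We identify each term with an affine map $ax+c$, where $a,c\in\Nat$, and call $a$ its \emph{slope}.

A \emph{pure clause} is a disjunction of literals $P(t)$ and $\neg P(t)$ in which every $t$ has positive slope. A pure clause is
\begin{itemize}
\item a \emph{shift clause} if all its slopes are $1$,
\item \emph{mixed} if it has at least two different slopes and no atom occurs in it with both signs,
\item \emph{expanding} if it is mixed and some positive literal has a larger slope than some negative literal.
\end{itemize}
A \emph{local sentence} is a conjunction of ground literals $P(c)$, $\neg P(c)$ and of universally quantified shift clauses.
It is \emph{Horn} if each clause has at most one positive literal.
For a pure clause $C$ we put
\[ \Sat_D(C) := \bigl\{ \lambda \bigm| \lambda \text{ is local and } \lambda\wedge\forall x.\,C \text{ is satisfiable over } D \bigr\}. \]
Completeness always refers to many-one reductions.
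The following two upper bounds are routine.

\begin{proposition}\label{prop:re}
The one-variable universal sentences that are unsatisfiable over $D$ form a recursively enumerable set.
\end{proposition}
\begin{proof}
Read the instances $\varphi(r)$, $r\in D$, as propositional formulas in the variables $P(d)$, $d\in D$.
By compactness, $\forall x.\,\varphi$ is unsatisfiable if and only if, for some $k$, there are $k$ jointly contradictory instances.
For fixed $k$ this is a first-order statement about $\langle D,0,1,+,\leq\rangle$: there are $r_1,\ldots,r_k$ such that each assignment of truth values to the occurrences of $P$-atoms in $\varphi(r_1),\ldots,\varphi(r_k)$ either falsifies an instance or distinguishes two atoms with equal arguments.
All four first-order theories are decidable.
\end{proof}

\begin{proposition}\label{prop:oneslope}
Satisfiability over $D$ is decidable for one-variable universal sentences in which all non-ground arguments of $P$ have the same slope $a$.
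\end{proposition}
\begin{proof}
Put $y=ax$. The non-ground arguments of $P$ become $y+c$, and each arithmetic atom becomes a truth value or a comparison of $y$ with a rational constant.
Over $\Nat$ and $\Int$ the variable $y$ ranges over the multiples of $a$.
Satisfiability is then expressible in the monadic second-order theory of $\langle D,0,<\rangle$, which is decidable \cite{Buechi}. (For $\Int$, represent a set of integers by two sets of natural numbers.)

Over $\Rat$ and $\Real$ the variable $y$ ranges over $D$.
Let $m$ be a common denominator of the constants.
Let $\rho:D\to\frac1{2m}\Int$ fix $\frac1m\Int$ and send every other point to the midpoint of the gap of $\frac1m\Int$ containing it.
This map commutes with integer translations and preserves the comparisons.
Hence, if $P\subseteq\frac1{2m}\Int$ satisfies all instances with $y\in\frac1{2m}\Int$, then $\rho^{-1}(P)$ is a model.
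Conversely, every model restricts to such a set.
Scaling by $2m$ leads back to the integer case.
\end{proof}

\subsection{Two-counter machines}

A \emph{two-counter machine} $\cM$ has finitely many program lines, among them the initial line $0$.
Each line $\ell$ carries one of the instructions $\mathtt{inc}(i)$, $\mathtt{dec}(i)$, $\mathtt{halt}$, where $i\in\{1,2\}$, and two sets of lines $\Next(\ell,0)$ and $\Next(\ell,1)$.
Both sets are empty for $\mathtt{halt}$, and both are nonempty otherwise.
A configuration is a triple $\langle\ell,c_1,c_2\rangle$ with $c_1,c_2\in\Nat$.
The instruction $\mathtt{inc}(i)$ increases $c_i$ by one and continues in a line from $\Next(\ell,1)$.
If $c_i>0$, then $\mathtt{dec}(i)$ decreases $c_i$ by one and continues in a line from $\Next(\ell,1)$.
If $c_i=0$, it changes no counter and continues in a line from $\Next(\ell,0)$.
The machine is \emph{deterministic} if none of these sets has more than one element.

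\begin{proposition}[Minsky \cite{Minsky}, Chapter~14]\label{prop:minsky}
For every integer $d\geq1$ there is a deterministic machine for which the set of all $N\geq 1$ such that the run from $\langle0,dN-1,0\rangle$ is infinite is $\Pi^0_1$-complete.
\end{proposition}
Minsky's construction yields a machine for which halting from $\langle0,2^e,0\rangle$, given $e$, is $\Sigma^0_1$-complete.
The stated form results from prefixing a program that adds $1$ to the first counter and divides it by $d$.

\begin{proposition}[Alur and Henzinger \cite{AlurHenzinger}, Lemma~8]\label{prop:recurring}
It is $\Sigma^1_1$-hard to decide whether a given nondeterministic machine has a run from $\langle0,0,0\rangle$ that visits line $0$ infinitely often.
\end{proposition}

\section{Encoding a two-counter machine with one mixed clause}\label{sec:encoding}

We fix a mixed clause
\[ C \;=\; \bigvee_{h\in F}\neg P(h(x)) \;\vee\; \bigvee_{h\in G}P(h(x)), \]
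where $F$ and $G$ are disjoint finite sets of terms.
Exchanging $P$ and $\neg P$ preserves satisfiability and locality.
If $F$ and $G$ are both nonempty, then some member of $F$ and some member of $G$ have different slopes.
After an exchange, if necessary, we may therefore assume that $C$ is expanding, or else \emph{negative}, which means $G=\emptyset$.

Order affine maps lexicographically, first by slope and then by constant term, and write $\prec$ for this order. Put
\[ f:=\min F,\qquad g:=\begin{cases}\max G&\text{if $C$ is expanding,}\\ \max F&\text{if $C$ is negative,}\end{cases}\qquad F^\circ:=F\setminus\{f,g\},\qquad G^\circ:=G\setminus\{g\}. \]
Let $\alpha$ be the slope of $f$ and $\beta$ the slope of $g$. In both cases $0<\alpha<\beta$.

\subsection{Informal description}

Imagine a finite automaton that walks along the natural numbers from left to right.
At each position $\alpha k$ it writes a letter, and the clause $C$ transports this letter to position $\beta k$, where the automaton will later read it.
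Letters are read in the order in which they were written.
Since $\alpha<\beta$, there are more occasions to write than to read, and at the surplus occasions the automaton behaves as if it had read a blank.
Thus it processes its own output over and over, with new blanks inserted each time.
One pass executes one instruction of $\cM$, and the value of counter $i$ is the number of letters $\sa_i$ in the pass.

We describe this process with several unary predicates, called \emph{tracks}, and then store the atom $Y(n)$ of a track $Y$ as $P(Mn+o_Y)$.
A shift clause cannot test the residue of $x$ modulo $M$.
Instead, each of our shift clauses has two premises, and the distance between them reveals the tracks to which they belong.
If $C$ is expanding, it may force further elements into $P$.
For instance, $P(x)\rightarrow P(2x)$ produces $2y,4y,8y,\ldots$ from every stored element $y$.
We shall choose $M$ and the offsets $o_Y$ so that these elements never trigger a shift clause.

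\subsection{Computations as sweeps}

Let $\Gamma:=\{\square,\sa_1,\sa_2,\#\}$.
The \emph{states} of the automaton are the pairs $q=\langle\ell,b\rangle$ of a line of $\cM$ and a bit.
For $s\in\Gamma$, the output $\Out(q,s)$ and the set $\Delta(q,s)$ of successor states are as follows.
\begin{center}
\begin{tabular}{l|c|l}
case & $\Out(q,s)$ & $\Delta(q,s)$\\ \hline
$s=\#$ & $\#$ & $\{\langle\ell',0\rangle\mid\ell'\in\Next(\ell,b)\}$\\
$b=0$, line $\ell$ carries $\mathtt{inc}(i)$, $s=\square$ & $\sa_i$ & $\{\langle\ell,1\rangle\}$\\
$b=0$, line $\ell$ carries $\mathtt{dec}(i)$, $s=\sa_i$ & $\square$ & $\{\langle\ell,1\rangle\}$\\
otherwise & $s$ & $\{q\}$
\end{tabular}
\end{center}

Define $\tau:\Int\to\Int$ by $\tau(k):=\lfloor\beta k/\alpha\rfloor$.
This map is strictly increasing and satisfies $\tau(k+\alpha)=\tau(k)+\beta$.
Its image therefore consists of $\alpha$ residue classes modulo $\beta$, and misses at least one of any $\beta$ consecutive integers.
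Let $\delta(j)\in\{0,\ldots,\beta-1\}$ be the residue of $-\alpha j$ modulo $\beta$. It depends only on $j$ modulo $\beta$, and
\begin{equation}\label{eq:tau}
j=\tau(k)\quad\text{if and only if}\quad \delta(j)<\alpha\ \text{ and }\ \beta k=\alpha j+\delta(j).
\end{equation}

Fix an integer $N\geq\beta$ and a letter $s_0\in\{\square,\sa_1\}$, and let $j_0:=\beta N=\tau(\alpha N)$.
A \emph{sweep} consists of letters $\sigma_k$ for all $k\in\Int$ and states $q_j$ for all $j>j_0$, such that $\sigma_k=s_0$ for $k<j_0$, $\sigma_{j_0}=\#$, $q_{j_0+1}=\langle0,0\rangle$, and for all $j>j_0$
\[ \sigma_j=\Out(q_j,\iota_j),\qquad q_{j+1}\in\Delta(q_j,\iota_j),\qquad\text{where }\ \iota_j:=\begin{cases}\sigma_k&\text{if }j=\tau(k),\\ \square&\text{if }j\notin\tau(\Int).\end{cases} \]
For $k\geq0$ we have $\tau(k)\geq k+\lfloor k/\alpha\rfloor$.
If $j=\tau(k)>j_0$, then $k>\alpha N$, and hence $0<k<j$.
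So the input $\iota_j$ depends only on earlier letters.

\begin{lemma}\label{lem:sweep}
Let $c:=(\beta-\alpha)N-1$ if $s_0=\sa_1$, and $c:=0$ if $s_0=\square$.
A sweep exists if and only if $\cM$ has an infinite run from $\langle0,c,0\rangle$.
A sweep in which infinitely many $q_j$ have line $0$ exists if and only if some such run visits line $0$ infinitely often.
\end{lemma}
\begin{proof}
Put $j_{-1}:=\alpha N$ and $j_{i+1}:=\tau(j_i)$.
\emph{Round $i$} consists of the indices $j_i<j\leq j_{i+1}$, and $w_i$ is the word formed by the letters $\sigma_j$ of this round.
A word \emph{represents} $\langle c_1,c_2\rangle$ if it has $c_1$ letters $\sa_1$, has $c_2$ letters $\sa_2$, and has exactly one $\#$, which is its last letter.
The word $w_{-1}$ represents $\langle c,0\rangle$.

Let $i\geq0$. Round $i$ has at least $\lfloor j_i/\alpha\rfloor\geq\beta$ indices, so one of them lies outside $\tau(\Int)$.
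The map $\tau$ sends round $i-1$ increasingly onto the indices of round $i$ that lie in $\tau(\Int)$, and it sends the last index to the last index.
Thus the input of round $i$ is $w_{i-1}$ with one or more blanks inserted, all of them before its last letter.
Suppose that round $i$ starts in state $\langle\ell,0\rangle$ and that $w_{i-1}$ represents $\langle c_1,c_2\rangle$.
By the table, an increment replaces the first blank, and a decrement erases the first letter of its counter if there is one.
The bit records whether a replacement has happened.
Hence $w_i$ represents the counters after line $\ell$ has been executed.
Moreover, the possible first states of round $i+1$ are exactly the pairs $\langle\ell',0\rangle$ such that $\cM$ can move from $\langle\ell,c_1,c_2\rangle$ to line $\ell'$.
Both claims follow by induction on $i$.
\end{proof}

\subsection{Formal encoding with several predicates}\label{sec:rules}

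For every $s\in\Gamma$ and $h\in F\cup G$ we introduce a \emph{channel track} $Q_{s,h}$, and we write $S_s$ for $Q_{s,f}$.
The channel tracks with $h\in F^\circ$ are called \emph{full}.
All tracks other than channel tracks are \emph{ordinary}.
We use ordinary tracks $U,V,A,I$, and $H_{q,r}$ for every state $q$ and every residue $r$ modulo $\beta$.
If $C$ is negative, there is a further ordinary track $R_s$ for each $s\in\Gamma$.
If $C$ is expanding, $R_s$ is another name for $Q_{s,g}$.
Letters are sent on $S_s$ and received on $R_s$.

A \emph{rule} is an implication
\begin{equation}\label{eq:rule}
Y(n+u)\wedge Y'(n+u')\;\longrightarrow\;Y_1(n+u_1)\vee\ldots\vee Y_t(n+u_t)
\end{equation}
with a variable $n$, constants $u,u',u_i\in\Nat$, and $t\geq0$, such that $Y$ is ordinary and $Y'$ is neither full nor equal to $Y$.
The empty disjunction is $\bot$.

The first group of rules prepares the channels. Here $s$ ranges over $\Gamma$.
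\begin{align}
&U(n)\wedge V(n)\longrightarrow U(n+1), && U(n)\wedge V(n)\longrightarrow V(n+1), \label{r:frame}\\
&U(n)\wedge V(n)\longrightarrow Q_{s,h}(n) && \text{for }h\in F^\circ, \label{r:full}\\
&U(n)\wedge Q_{s,h}(n)\longrightarrow\bot && \text{for }h\in G^\circ, \label{r:empty}\\
&U(n)\wedge V(n)\longrightarrow Q_{s,g}(n)\vee R_s(n) && \text{only if $C$ is negative.} \label{r:neg}
\end{align}
The second group starts the sweep at a position marked by $A$ and writes $s_0$ to the left of it.
\begin{equation}\label{r:start}
\begin{aligned}
&U(n)\wedge A(n)\longrightarrow S_\#(n), &\qquad& U(n)\wedge A(n)\longrightarrow H_{\langle0,0\rangle,1}(n+\alpha),\\
&U(n)\wedge A(n+\alpha)\longrightarrow I(n), && U(n)\wedge I(n+\alpha)\longrightarrow I(n),\\
&U(n)\wedge I(n)\longrightarrow S_{s_0}(n).
\end{aligned}
\end{equation}
The third group moves the automaton. For all $q$, all $s\in\Gamma$, and all $r$ with $\delta(r)<\alpha$ we take
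\begin{equation}\label{r:step}
\begin{aligned}
H_{q,r}(n)\wedge R_s(n+\delta(r))&\;\longrightarrow\; S_{\Out(q,s)}(n),\\
H_{q,r}(n)\wedge R_s(n+\delta(r))&\;\longrightarrow\; \textstyle\bigvee_{q'\in\Delta(q,s)}H_{q',r+1}(n+\alpha).
\end{aligned}
\end{equation}
For $\delta(r)\geq\alpha$ we take the rules (\ref{r:step}) for $s=\square$ only, with $U(n)$ as the second premise.

\subsection{Reducing the number of predicates}\label{sec:packing}

Nothing in this subsection depends on the number of ordinary tracks or on the particular rules above.

The map $T:=g\circ f^{-1}$ has slope $\beta/\alpha>1$. It has a rational fixed point $z$, and
\[ T^i(y)=z+(\beta/\alpha)^i(y-z). \]
Choose a prime $p$ with $v_p(\beta/\alpha)>0$, where $v_p$ is the $p$-adic valuation.

We first treat the offsets symbolically.
Take an indeterminate $X_Y$ for each ordinary track $Y$ and an indeterminate $X_s$ for each $s\in\Gamma$, and let $m$ be their total number.
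Associate an affine form $\omega_Y$ with each track, namely $\omega_Y:=X_Y$ if $Y$ is ordinary, and $\omega_Y:=h(X_s)$ if $Y=Q_{s,h}$.
Different tracks have different forms. Put
\begin{align*}
\cJ&:=\{z\}\cup\bigl\{T^i(\omega_Y)\bigm| i\geq1,\ \text{$Y$ is ordinary or $Y=Q_{s,h}$ with $h\in F^\circ\cup\{g\}$}\bigr\},\\
\cE&:=\cJ\cup\{\omega_Y\mid Y\text{ is a track}\}.
\end{align*}
These are sets of affine forms with rational coefficients, and $T(\cJ)\subseteq\cJ$.
The set $\cJ$ accounts for the unintended effects of $C$.

\begin{lemma}\label{lem:junk}
If $\omega_Y\in\cJ$, then $C$ is expanding and $Y$ is full.
\end{lemma}
\begin{proof}
The track $Y$ is not ordinary, since $X_Y$ would have coefficient $1$ in $\omega_Y$ and coefficient $0$ or $(\beta/\alpha)^i>1$ in each member of $\cJ$.
So $Y=Q_{s,h'}$, where $h'=T^i\circ h$ for some $i\geq1$ and $h\in F^\circ\cup\{g\}$. In particular, $h\succ f$.
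Composition with $T$ from the left preserves $\prec$ and increases positive slopes.
Hence $h'\succeq T\circ h\succ T\circ f=g$.
By the choice of $g$, a term of $C$ can exceed $g$ only if $C$ is expanding and the term lies in $F^\circ$.
\end{proof}

Given an integer $\kappa\geq1$, we write $y\equiv y'$ if $y,y'\in\Rat$ and $v_p(y-y')\geq\kappa$.
By the choice of $p$, the relation $y\equiv y'$ implies $T(y)\equiv T(y')$.

\begin{lemma}\label{lem:offsets}
One can compute $\xi\in\Nat^m$ and $\kappa\geq1$ such that the following holds for all $e,e'\in\cE$.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ is a track and $e(\xi)\equiv\omega_Y(\xi)$, then $e=\omega_Y$.
\item If $Y$ is an ordinary track, $Y'\neq Y$ is a track, and $e(\xi)-e'(\xi)\equiv\omega_Y(\xi)-\omega_{Y'}(\xi)$, then $e=\omega_Y$ and $e'=\omega_{Y'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cD$ consist of all forms $e-\omega_Y$ with $e\neq\omega_Y$, and all forms $e-e'-\omega_Y+\omega_{Y'}$ with $Y,Y'$ as in (b) and $\langle e,e'\rangle\neq\langle\omega_Y,\omega_{Y'}\rangle$.
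We need $v_p(d(\xi))<\kappa$ for all $d\in\cD$.

We first show that the zero form is not in $\cD$.
Suppose $e-e'=X_Y-\omega_{Y'}$.
Every member of $\cE$ involves at most one indeterminate, and does so with a positive coefficient.
The indeterminate of $\omega_{Y'}$ differs from $X_Y$.
Comparing signs, we see that $e'$ involves the indeterminate of $\omega_{Y'}$, and therefore $X_Y$ has coefficient $1$ in $e$.
The only such member of $\cE$ is $\omega_Y$.
So $e=\omega_Y$ and $e'=\omega_{Y'}$.

Identify forms with their coefficient vectors in $\Rat_p^{m+1}$.
Then $\cE$ is the union of a finite set and of finitely many sequences that converge to the constant form $z\in\cE$.
So $\cE$ is compact, and each $\omega_Y$, being different from $z$, is isolated in it.
Consequently the sets $\cE\setminus\{\omega_Y\}$ and $\cE^2\setminus\{\langle\omega_Y,\omega_{Y'}\rangle\}$ are compact, and so is $\cD$, which is a finite union of continuous images of such sets.

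The ring $\Int_p$ of $p$-adic integers is uncountable, so there is $\eta\in\Int_p^m$ such that $1,\eta_1,\ldots,\eta_m$ are linearly independent over $\Rat$.
Each $d\in\cD$ is a nonzero form with rational coefficients, whence $d(\eta)\neq0$.
By compactness there is $\kappa\geq1$ with $v_p(d(\eta))<\kappa$ for all $d\in\cD$.
The coefficients of the indeterminates in these forms belong to $\Int_p$.
Hence every $\xi\in\Nat^m$ that is congruent to $\eta$ modulo $p^\kappa$ has the required property.

For given $\xi$ and $\kappa$ we have $T^i(\omega_Y(\xi))\equiv z$ for all $i$ beyond a computable bound.
So (a) and (b) reduce to finitely many tests, and a suitable pair can be found by search.
\end{proof}

Fix such $\xi$ and $\kappa$, let $\xi_s$ be the value of $X_s$, and put
\[ M:=p^\kappa,\qquad o_Y:=\omega_Y(\xi)\in\Nat. \]
The \emph{translation} of a rule is the shift clause obtained by replacing every atom $Y(n+u)$ with $P(x+Mu+o_Y)$.
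If $h\in F\cup G$ has slope $a$, then
\begin{equation}\label{eq:instance}
h(\xi_s+Mk)=M\cdot ak+o_{Q_{s,h}}.
\end{equation}
Thus the instance $x=\xi_s+Mk$ of $C$ speaks about the channel tracks of the letter $s$.
The next lemma shows that all other instances of $C$, and all unintended instances of the translated rules, can be satisfied as well.

\begin{lemma}\label{lem:packing}
Let the tracks be interpreted by subsets of $\Int$ such that for all $s\in\Gamma$
\begin{enumerate}[label=(\roman*)]
\item $S_s\subseteq\alpha\Int$, and $Q_{s,h}=\emptyset$ for all $h\in G^\circ$,
\item $\alpha k\in S_s$ implies $\beta k\in Q_{s,g}$ if $C$ is expanding, and implies $\beta k\notin Q_{s,g}$ if $C$ is negative.
\end{enumerate}
Then there is a set $P\subseteq\Rat$ that contains $Mn+o_Y$ whenever $n\in Y$, satisfies $C$ for all $x\in\Real$, and satisfies for all $x\in\Real$ the translation of every rule that holds for all $n\in\Int$.
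\end{lemma}
\begin{proof}
Let
\[ P_0:=\{Mn+o_Y\mid Y\text{ is a track},\ n\in Y\},\qquad J:=\{y\in\Rat\mid y\equiv e(\xi)\text{ for some }e\in\cJ\}. \]
Put $P:=P_0\cup J$ if $C$ is expanding, and $P:=P_0$ if $C$ is negative.
Every element of $P$ is congruent to $e(\xi)$ for some $e\in\cE$.
Lemmas~\ref{lem:junk} and~\ref{lem:offsets}(a) have two consequences.
First, $J\cap P=\emptyset$ if $C$ is negative. Second,
\begin{equation}\label{eq:read}
\text{if $Y$ is not full, $y\in P$, and $y\equiv o_Y$, then $y=Mn+o_Y$ for some $n\in Y$.}
\end{equation}

Consider a rule (\ref{eq:rule}) that holds for all $n\in\Int$, and a real $x$ such that $y:=x+Mu+o_Y$ and $y':=x+Mu'+o_{Y'}$ both lie in $P$.
Then $y-y'\equiv o_Y-o_{Y'}$, so Lemma~\ref{lem:offsets}(b) gives $y\equiv o_Y$ and $y'\equiv o_{Y'}$.
By (\ref{eq:read}), $x=Mn$ for an integer $n$ with $n+u\in Y$ and $n+u'\in Y'$.
The rule provides an $i$ with $n+u_i\in Y_i$, and therefore $x+Mu_i+o_{Y_i}\in P$.

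Now consider $C$. If $y:=f(x)\notin P$, then $C$ holds at $x$.
So let $y\in P$. As $g(x)=T(y)$, it suffices to show that $T(y)\in P$ if $C$ is expanding, and that $T(y)\notin P$ if $C$ is negative.
Suppose first that $y=M\alpha k+o_{S_s}$ with $\alpha k\in S_s$.
By (\ref{eq:instance}) we have $T(y)=M\beta k+o_{Q_{s,g}}$, and the claim follows from (ii) and (\ref{eq:read}).
By (i), every other element $y$ of $P$ lies in $J$, or comes from an ordinary track, or comes from a track $Q_{s,h}$ with $h\in F^\circ\cup\{g\}$.
In each case $y\equiv e(\xi)$ for a form $e$ with $T(e)\in\cJ$, and hence $T(y)\in J$.
The set $J$ is contained in $P$ if $C$ is expanding, and is disjoint from $P$ if $C$ is negative.
\end{proof}

\subsection{The dichotomy}

Let $\lambda_\cM$ be the conjunction of $P(o_U)$, $P(o_V)$, and the universally quantified translations of all rules of Section~\ref{sec:rules}.
This is a local sentence. It depends on $C$, $\cM$, and $s_0$, but not on $N$ or $D$. Put
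\[ \varphi_N\;:=\;\lambda_\cM\;\wedge\;P(M\alpha\beta N+o_A)\;\wedge\;\forall x.\,C. \]

\begin{lemma}\label{lem:simulation}
For $N\geq\beta$, the sentence $\varphi_N$ is satisfiable over $D$ if and only if a sweep exists.
\end{lemma}
\begin{proof}
Let $P\subseteq D$ be a model, and interpret each track $Y$ by $\{n\in\Nat\mid Mn+o_Y\in P\}$.
The instances $x=Mn$ show that the rules hold for all $n\in\Nat$.
By (\ref{r:frame})--(\ref{r:empty}), the tracks $U$, $V$ and the full tracks equal $\Nat$, and $Q_{s,h}=\emptyset$ for $h\in G^\circ$.
By (\ref{eq:instance}), all literals of $C$ other than those for $f$ and $g$ are therefore false at $x=\xi_s+Mk$ for $k\in\Nat$.
Using (\ref{r:neg}) if $C$ is negative, we obtain
\begin{equation}\label{eq:channel}
\alpha k\in S_s\quad\text{implies}\quad\beta k\in R_s\qquad\text{for all }k\in\Nat,\ s\in\Gamma.
\end{equation}
We construct a sweep by induction on $j>j_0$, with the invariant
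\[ \alpha j\in H_{q_j,\,j\bmod\beta}\qquad\text{and}\qquad\alpha k\in S_{\sigma_k}\ \text{ for all }0\leq k<j. \]
For $j=j_0+1$ it follows from $\alpha j_0\in A$ and (\ref{r:start}).
Assume it for $j$.
If $j=\tau(k)$, then $0<k<j$, and (\ref{eq:tau}) and (\ref{eq:channel}) give $\delta(j)<\alpha$ and $\alpha j+\delta(j)=\beta k\in R_{\iota_j}$.
If $j\notin\tau(\Int)$, then $\delta(j)\geq\alpha$ and $\iota_j=\square$.
In either case the rules of the third group apply at $n=\alpha j$.
They yield $\alpha j\in S_{\sigma_j}$ for $\sigma_j:=\Out(q_j,\iota_j)$, and a state $q_{j+1}\in\Delta(q_j,\iota_j)$ that maintains the invariant.

Conversely, given a sweep, interpret the tracks in $\Int$ by
\begin{gather*}
U:=V:=\Int,\qquad A:=\{\alpha j_0\},\qquad I:=\{\alpha k\mid k<j_0\},\\
S_s:=\{\alpha k\mid\sigma_k=s\},\qquad R_s:=\{\beta k\mid\sigma_k=s\},\\
H_{q,r}:=\{\alpha j\mid j>j_0,\ q_j=q,\ j\bmod\beta=r\}.
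\end{gather*}
Let $Q_{s,h}$ be $\Int$ for $h\in F^\circ$ and $\emptyset$ for $h\in G^\circ$.
If $C$ is negative, let $Q_{s,g}:=\Int\setminus R_s$.
The rules (\ref{r:frame})--(\ref{r:start}) hold for all $n\in\Int$ by inspection.
If the premises of a rule of the third group hold at $n$, then $n=\alpha j$ with $q=q_j$, and $s=\iota_j$ by (\ref{eq:tau}). So its conclusion holds too.
Conditions (i) and (ii) of Lemma~\ref{lem:packing} are satisfied, and we obtain a model $P$ of $\varphi_N$ over $\Real$.
Since $\varphi_N$ is universal, $P\cap D$ is a model over $D$.
\end{proof}

We now drop the standing assumptions on $C$.

\begin{theorem}\label{thm:main}
Let $C$ be a pure clause and let $D\in\{\Nat,\Int,\Rat,\Real\}$.
\begin{enumerate}[label=(\roman*)]
\item If $C$ is not mixed, then $\Sat_D(C)$ is decidable.
\item If $C$ is mixed, then $\Sat_D(C)$ is $\Pi^0_1$-complete. Moreover, there are a local sentence $\lambda$ with at most four literals per clause and a sign $L\in\{P,\neg P\}$, both depending only on $C$, such that
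\[ \{n\in\Nat\mid\lambda\wedge L(n)\wedge\forall x.\,C\text{ is satisfiable over }D\} \]
is $\Pi^0_1$-complete.
\item If $C$ is expanding, then in (ii) one can take $L=P$ and a Horn sentence $\lambda$ with at most three literals per clause.
\end{enumerate}
\end{theorem}
\begin{proof}
For every shift clause $E$ and every integer $a\geq1$, over each of the four domains,
\begin{equation}\label{eq:unfold}
\forall x.\,E(x)\quad\text{is equivalent to}\quad\textstyle\bigwedge_{0\leq r<a}\forall x.\,E(ax+r).
\end{equation}
If $C$ is not mixed, then it is a tautology, which can be dropped, or it has at most one slope.
So (i) follows from (\ref{eq:unfold}) and Proposition~\ref{prop:oneslope}.

In (ii), membership in $\Pi^0_1$ is Proposition~\ref{prop:re}.
For hardness, take the machine of Proposition~\ref{prop:minsky} with $d=\beta-\alpha$, and let $s_0:=\sa_1$.
By Lemmas~\ref{lem:sweep} and~\ref{lem:simulation}, for $N\geq\beta$ the sentence $\varphi_N$ is satisfiable if and only if the run from $\langle0,dN-1,0\rangle$ is infinite.
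The finitely many $N<\beta$ do not affect hardness.
Take $\lambda:=\lambda_\cM$ and $L:=P$, and undo the exchange of $P$ and $\neg P$ if one was made at the beginning of the section.
Since $\cM$ is deterministic, all rules are Horn clauses with at most three literals, except for (\ref{r:neg}), which has four.
If $C$ is expanding, then neither (\ref{r:neg}) nor the exchange is needed. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:slopes}
Let $S$ be a set of positive integers and let $D\in\{\Nat,\Int,\Rat,\Real\}$.
Consider the one-variable universal sentences in which every non-ground argument of $P$ has its slope in $S$.
Their satisfiability over $D$ is decidable if and only if $|S|\leq1$.
For any $a<b$ in $S$, the problem is $\Pi^0_1$-complete for the Horn sentences without equality and order, with at most three literals per clause, in which one atom has slope $b$ and all other non-ground atoms have slope $a$.
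\end{theorem}
\begin{proof}
For $|S|\leq1$ apply Proposition~\ref{prop:oneslope}.
Otherwise apply Theorem~\ref{thm:main}(iii) to the clause $P(ax)\rightarrow P(bx)$ and rewrite the shift clauses by (\ref{eq:unfold}).
The upper bound is Proposition~\ref{prop:re}.
\end{proof}

For $a=1$ and $b=2$, a single occurrence of $x+x$ thus separates B\"uchi's decidable theory from undecidability.
The bound of three literals in Theorem~\ref{thm:main}(iii) cannot be lowered in general.

\begin{proposition}
Satisfiability over $\Nat$ of $\lambda\wedge\forall x.\,(P(x)\rightarrow P(2x))$ is decidable for local Horn sentences $\lambda$ with at most two literals per clause.
\end{proposition}
\begin{proof}
Presburger arithmetic with a predicate for the powers of $2$ is decidable (see \cite{BHMV}).
By Proposition~\ref{prop:re} it therefore suffices to show that each satisfiable instance has a model definable in that theory, since such models can be searched for.
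If $\lambda$ contains a unit clause $P(x+c)$, then every model is cofinite.
If it contains a clause $P(x+c)\rightarrow P(x+d)$ with $c\neq d$, then every model is eventually constant on each residue class modulo $|c-d|$.
Otherwise every non-tautological shift clause of $\lambda$ has only negative literals.
If there is a model at all, then $\{2^ic\mid i\in\Nat,\ P(c)\text{ is a conjunct of }\lambda\}$ is one.
All these sets are definable.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(ii) does not extend to arbitrary conjunctions of mixed clauses.
The four clauses expressing $P(x)\leftrightarrow P(2x)$ and $P(x)\leftrightarrow P(2x+1)$ have only the models $\emptyset$ and $\Nat$ over $\Nat$.
Their consistency with a local sentence is therefore decidable, although each of them alone gives an undecidable problem.
\end{remark}

\section{One existential quantifier leads to $\Sigma^1_1$- and $\Sigma^2_1$-completeness}\label{sec:alternation}

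\subsection{The natural numbers}

Lemmas~\ref{lem:sweep} and~\ref{lem:simulation} cover nondeterministic machines, so it only remains to express recurrence.

\begin{theorem}\label{thm:sigma11}
For every mixed clause $C$ there is a sign $L\in\{P,\neg P\}$ such that the following problem is $\Sigma^1_1$-complete: given a local sentence $\lambda$ and $M,c\in\Nat$, is
\[ \lambda\;\wedge\;\bigl(\forall x.\,C\bigr)\;\wedge\;\forall x\exists y.\,L(Mx+My+c) \]
satisfiable over $\Nat$?
In particular, satisfiability over $\Nat$ is $\Sigma^1_1$-complete for sentences with the prefix $\forall x\exists y$, even without equality and order.
\end{theorem}
\begin{proof}
The problem asks whether some subset of $\Nat$ has an arithmetical property, so it lies in $\Sigma^1_1$.
For hardness we may again assume that $C$ is expanding or negative, and take $L=P$.
Given a nondeterministic machine, use the encoding of Section~\ref{sec:encoding} with $s_0:=\square$ and $N:=\beta$.
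Before choosing the offsets, add an ordinary track $Z$ and the rules
\[ H_{q,r}(n)\wedge Z(n+u)\longrightarrow\bot \]
for all $r$, all $0\leq u<\alpha$, and all states $q$ whose line is not $0$.
Conjoin the resulting sentence $\varphi_N$ with $\forall x\exists y.\,P(Mx+My+o_Z)$, which says that $Z\cap\Nat$ is infinite.
By Lemma~\ref{lem:offsets} the construction is effective.

Given a model, extract a sweep as in the proof of Lemma~\ref{lem:simulation}.
For each $n\in Z$ with $j:=\lfloor n/\alpha\rfloor>j_0$, the invariant of that proof and the new rules show that $q_j$ has line $0$.
This happens for infinitely many $j$.
Conversely, given a sweep in which infinitely many $q_j$ have line $0$, let $Z$ be the set of the corresponding numbers $\alpha j$.
The new rules hold over $\Int$, and Lemma~\ref{lem:packing} yields a model as before.
Now apply Lemma~\ref{lem:sweep} and Proposition~\ref{prop:recurring}.
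\end{proof}

\subsection{The reals}

A set of natural numbers is in $\Sigma^2_1$ if it has the form $\{n\mid\exists\cX\subseteq2^\Nat.\ \Phi(\cX,n)\}$, where $\Phi$ is a formula of second-order arithmetic with an additional predicate for $\cX$.
This class contains the analytical hierarchy. As that hierarchy is strict, no $\Sigma^2_1$-complete set is analytical.
The next proof uses the familiar coding of sets by points of a Cantor set. Its point is that two variables and one existential quantifier suffice to control this coding.

\begin{theorem}\label{thm:sigma21}
Satisfiability over $\Real$ is $\Sigma^2_1$-complete for sentences $(\forall xy.\,\varphi)\wedge(\forall x\exists y.\,\varphi')$, where $\varphi$ and $\varphi'$ are quantifier-free formulas over $\langle0,1,+,\leq,P\rangle$.
The upper bound holds for all first-order sentences over this signature.
\end{theorem}
\begin{proof}
For the upper bound, code real numbers by sets of natural numbers. Then $P$ becomes a family $\cX$, and the given sentence becomes a statement of second-order arithmetic about $\cX$.
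The truth of a given sentence is witnessed by a satisfaction relation, which can be coded into $\cX$ as well, so a single formula $\Phi$ covers all sentences.

For the lower bound, let $W$ be the structure consisting of all sets of positive integers, with the disjointness relation.
From $\Phi$ and $n$ we can compute a relational first-order sentence $\Psi$ such that $\exists\cX.\,\Phi(\cX,n)$ holds if and only if some expansion of $W$ satisfies $\Psi$.
Indeed, inclusion and singletons are definable in $W$.
We add relation symbols for $\cX$ and for arithmetic on the singletons.
Arithmetic is determined up to isomorphism by Peano's axioms with induction for all sets, and these axioms are first-order over $W$.
Using the graphs of the two projections of a pairing function on $W$, we can make all added relation symbols binary.
We may assume that $\Psi$ is built with $\neg,\wedge,\exists$ from atoms with two distinct variables, and that its variables are $v_0,\ldots,v_{k-1}$ with $k\geq2$.

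Let $B:=2^{k+1}$. Identify $X\in W$ with $\sum_{i\in X}B^{-i}$, and let $\cC$ be the set of these numbers.
Recall that if a number has two expansions in base $B$, then one ends in zeros and the other ends in digits $B-1$.
Hence $x,y\in\cC$ are disjoint if and only if $x+y\in\cC$.
For the same reason, for $I\subseteq\{0,\ldots,k-1\}$, a tuple $(x_i)_{i\in I}\in\cC^I$ is determined by its \emph{code} $\sum_{i\in I}2^ix_i\in[0,1]$.

For the moment we use several unary predicates, all ranging over subsets of $[0,1]$.
Free variables in the following axioms are universally quantified.
The first axioms are
\begin{align*}
K(x)&\longrightarrow\exists y.\,K(y)\wedge(Bx=y\vee Bx=y+1),\\
0\leq x\leq1&\longrightarrow L_0(x),\\
L_j(x)&\longrightarrow\exists y.\,K(y)\wedge L_{j+1}(x+2^jy)\qquad\text{for }0\leq j\leq k,\\
L_{k+1}(x)&\longrightarrow x=1.
\end{align*}
Iterating the first one gives $K\subseteq\cC$, because $K$ is bounded.
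The others imply that every number in $[0,1]$ has the form $\sum_{j\leq k}2^jy_j$ with $y_j\in K$. No carries occur in such a sum.
For $u\in\cC$, the number $u+2/(B-1)$ has only the digits $2$ and $3$, so its expansion is unique.
Writing it as such a sum and comparing the parities of the digits gives $y_0=u$.
So the axioms force $K=\cC$.
Conversely, they hold for $K=\cC$ and $L_j=\{x\in[0,1]\mid1-x\in\sum_{i=j}^k2^i\cC\}$, where the empty sum is $\{0\}$.

Next, take predicates $K_I$ for all $I\subseteq\{0,\ldots,k-1\}$, predicates $A_R$ for the added relation symbols $R$, and predicates $A_{\psi,I}$ for all subformulas $\psi$ of $\Psi$ and all $I$ that contain the indices of the free variables of $\psi$.
We require $K_\emptyset(0)$, $A_{\Psi,\emptyset}(0)$, and all instances of the following axioms in which $i\notin I$ and the displayed predicates exist:
\begin{align*}
K_I(x)\wedge K(y)&\longrightarrow K_{I\cup\{i\}}(x+2^iy),\\
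K_I(x)\wedge K(y)&\longrightarrow\bigl(A_{\psi,I\cup\{i\}}(x+2^iy)\leftrightarrow A_{\psi,I}(x)\bigr),\\
K_I(x)&\longrightarrow\bigl(A_{\neg\psi,I}(x)\leftrightarrow\neg A_{\psi,I}(x)\bigr),\\
K_I(x)&\longrightarrow\bigl(A_{\psi\wedge\psi',I}(x)\leftrightarrow A_{\psi,I}(x)\wedge A_{\psi',I}(x)\bigr),\\
K_I(x)&\longrightarrow\bigl(A_{\exists v_i\psi,I}(x)\leftrightarrow\exists y.\,K(y)\wedge A_{\psi,I\cup\{i\}}(x+2^iy)\bigr).
\end{align*}
For each atom $\psi$ with arguments $v_i,v_j$ we add
\[ K(x)\wedge K(y)\longrightarrow\bigl(A_{\psi,\{i,j\}}(2^ix+2^jy)\leftrightarrow\theta\bigr), \]
where $\theta$ is $x=y$ for equality, $K(x+y)$ for disjointness, and $A_R(x+2y)$ for an added symbol $R$.

In a model of all the axioms, interpret $R$ by $\{\langle x,y\rangle\in\cC^2\mid A_R(x+2y)\}$.
The set $K_I$ contains the codes of all tuples in $\cC^I$.
By induction on $\psi$ and then on $|I|$, the code of such a tuple lies in $A_{\psi,I}$ if and only if the tuple satisfies $\psi$.
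So $\Psi$ holds.
Conversely, given an expansion that satisfies $\Psi$, let $K_I$, $A_R$, and $A_{\psi,I}$ be the sets of codes of all tuples in $\cC^I$, of the pairs in $R$, and of the tuples satisfying $\psi$, respectively.
Since codes determine tuples, all axioms hold.

It remains to reach the stated form.
Number the predicates, and replace the $i$-th predicate, applied to a term $t$, with $0\leq t\wedge t\leq1\wedge P(t+2i)$.
This stores the predicates in disjoint intervals.
After splitting the equivalences for $\exists v_i$ into two implications, each axiom either is universal with at most two variables, or has the form $\forall x\exists y.\,\theta_j(x,y)$ with a quantifier-free $\theta_j$ that is true whenever $x\notin[0,1]$.
The conjunction of the latter axioms is equivalent to $\forall x\exists y.\,\bigwedge_j\theta_j(x+2j,y)$, because for each $x$ at most one of the numbers $x+2j$ lies in $[0,1]$.
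\end{proof}

\section{Consequences for verification}\label{sec:verification}

Safety of programs is often reduced to satisfiability of Horn clauses modulo linear arithmetic.
By Theorem~\ref{thm:slopes}, this problem is undecidable over the integers and over the reals with one unary predicate, one variable, at most three literals per clause, and no arithmetic constraints.
Restricting the positive coefficients in the arguments of the predicate to a prescribed set restores decidability only if at most one coefficient is left.

A unary predicate can also be viewed as an infinite read-only Boolean array $a$.
Satisfiability is decidable for specifications that fix finitely many entries and relate entries at constant distances from one universally quantified index.
By Theorem~\ref{thm:main}, adding the single fixed requirement $\forall i.\ a[i]\leq a[2i]$ makes it undecidable, and so does adding any other mixed clause.

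Finally, local sentences and the recurrence condition of Theorem~\ref{thm:sigma11} can be translated into B\"uchi automata \cite{Buechi}.
Hence, for each mixed clause $C$, it is $\Sigma^1_1$-complete to decide whether a given B\"uchi automaton over $\{0,1\}$ accepts the characteristic sequence of a set that satisfies $\forall x.\,C$.
In particular, no sound and effective calculus can certify for all automata with this property that they accept no set closed under doubling.

\section{Conclusion}

We have classified the extensions of local sentences by one fixed pure clause over $\Nat$, $\Int$, $\Rat$, and $\Real$.
Satisfiability is $\Pi^0_1$-complete if the clause is mixed, and decidable otherwise.
As a consequence, the one-variable universal fragment is undecidable for every prescribed pair of distinct positive slopes, even for Horn sentences with at most three literals per clause.
With one existential quantifier we obtained $\Sigma^1_1$-completeness for $\forall\exists$-sentences over $\Nat$, and $\Sigma^2_1$-completeness for conjunctions of a $\forall\forall$-sentence and a $\forall\exists$-sentence over the ordered reals.

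The Horn refinement in Theorem~\ref{thm:main}(iii) requires an expanding clause.
We do not know whether local Horn sentences remain decidable in conjunction with a clause such as $P(2x)\rightarrow P(x)$ or $P(3x)\rightarrow P(2x)$.

\end{document}
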